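# THE LANDESMAN-LAZER CONDITION FOR A SUPERLINEAR RESONANT PROBLEM BEYOND THE BREZIS-TURNER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $-\Delta u=\lambda_1u+(u^+)^p+f$ on a smooth bounded domain in $\mathbb R^N$, $N\ge2$, with $f\in L^r$, $r>N$. For every Sobolev-subcritical $p>\frac{N+1}{N-1}$, the Landesman-Lazer condition $\int f\phi<0$, where $\phi>0$ is the first eigenfunction, is shown to yield infinitely many solutions. Consequently, for every subcritical $p>1$ other than $\frac{N+1}{N-1}$, the problem is solvable if and only if $\int f\phi\le0$. The multiplicity result also holds for the Neumann problem when $N\ge3$ and $\frac N{N-2}<p<\frac{N+2}{N-2}$.

AMS Subject Classifications: 35J20, 35J61, 35B34, 58E05.

## 1. Introduction—Main results.

Le and Schmitt ([14]) derived theorems of Landesman-Lazer type ([13]) from a compatibility condition between a noncoercive functional and the kernel of its quadratic part. Their Theorem 2.3 admits a forcing term together with a superquadratic potential, provided the potential is nonnegative. Their Corollary 2.9 admits superquadratic potentials with negative values, but no forcing. The simplest problem with both features is

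$$-\Delta u=\lambda_1u+(u^+)^p+f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

If $\phi>0$ is the first eigenfunction, the Landesman-Lazer condition for (1.1) is

$$s:=-\int_\Omega f\phi>0. \tag{1.2}$$

The question of whether such a condition suffices under one-sided superlinear growth goes back to Ward ([19]) and to Kannan and Ortega ([12]). Cuesta, de Figueiredo and Srikanth ([8]) proved that (1.2) suffices when $p$ is below the exponent $\frac{N+1}{N-1}$ of Brezis and Turner ([3]). Their proof uses a priori bounds and degree theory. Cuesta and De Coster gave another approach ([6]) and treated larger exponents for small forcing terms ([7]). To our knowledge, the case of general $f$ has remained open above the Brezis-Turner exponent.

We settle it for all $p$ strictly between the Brezis-Turner and Sobolev exponents. In this range the a priori bound fails for every $f$ satisfying (1.2), and we prove existence by constructing an unbounded sequence of solutions. These consist of $-t\phi$, with $t$ large, and $k$ narrow positive peaks. A peak costs an energy of about $At^\theta$, so the total energy is about $kAt^\theta-st$. When $\theta<1$, this has a maximum at $t\sim k^{1/(1-\theta)}$. For peaks in the interior, $\theta<1$ means $p>\frac N{N-2}$. For peaks attached to the boundary, it means $p>\frac{N+1}{N-1}$.

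The rest of this section contains the statements and a dual formulation. Section 2 treats interior peaks. Section 3 studies the half-space problem which gives the shape of a boundary peak. Section 4 uses it to cover the remaining exponents, without requiring this shape to be unique or nondegenerate.

### 1.1. Notation and assumptions.

• $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with $C^\infty$ boundary $\Sigma$, and $\delta(x)=\operatorname{dist}(x,\Sigma)$. We normalize $\int\phi^2=1$ and recall that $c\delta\le\phi\le C\delta$.

• $f\in L^r(\Omega)$ with $N<r<\infty$. Solutions are understood to lie in $W^{2,r}(\Omega)$.

• $1<p<2^*-1$, where $2^*=\frac{2N}{N-2}$ (and $2^*=\infty$ if $N=2$). We put $q=\frac{p+1}p$.

• We use the Hardy-Sobolev inequality $\int|v|^m\delta^{-b}\le C\|\nabla v\|_2^m$, where $2\le m<2^*$ and $b=N-m(N-2)/2$. It holds in $\Omega$ and in a half-space, for $v$ vanishing on the boundary. It implies that, for $\mu>0$ and $0\le l<2^*$,

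$$\int_{\{v>\mu\delta\}}v^l\le C\mu^{l-m}\|\nabla v\|_2^m,\qquad m=2+2l/N. \tag{1.3}$$

### 1.2. Existence results.

**Theorem 1.1.** *Let $\frac{N+1}{N-1}<p<2^*-1$ and assume* (1.2). *Then* (1.1) *has a sequence of solutions $u_k$ with $\int u_k\phi\to-\infty$ and $\max u_k\to\infty$.*

**Corollary 1.1.** *Let $1<p<2^*-1$, $p\ne\frac{N+1}{N-1}$. Then* (1.1) *has a solution if and only if $\int f\phi\le0$.*

**Theorem 1.2.** *Let $N\ge3$, $\frac N{N-2}<p<2^*-1$ and $\int f<0$. Then the problem $-\Delta u=(u^+)^p+f$ in $\Omega$, $\partial_\nu u=0$ on $\Sigma$, has infinitely many solutions.*

**Remark 1.1.** (i) Existence for the Neumann problem with $p<\frac N{N-2}$ is due to Ward ([19]). The borderline exponents, $\frac{N+1}{N-1}$ for the Dirichlet problem and $\frac N{N-2}$ for the Neumann problem, correspond to $\theta=1$ and are not treated here.

(ii) Solutions with a fixed number of peaks, for the nonlinearity $(u^+)^p$ and large forcing, were constructed by Dancer and Yan ([9]). The use of the number of peaks as the large parameter is due to Wei and Yan ([20]). Maximizing over the positions and comparing $k$ peaks with $k-1$, as in Section 2, follows Cerami, Passaseo and Solimini ([5]) and Ao and Wei ([1]). For clusters with a fixed number of possibly degenerate peaks, see Byeon and Tanaka ([4]).

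### 1.3. The dual functional.

Let $G$ be the inverse of the coercive operator $\mathcal Lv=-\Delta v-\lambda_1v+(\int v\phi)\phi$ on $H_0^1(\Omega)$. Put $\psi=Gf$, so that $\psi\in C^1(\bar\Omega)$ and $|\psi|\le C\phi$. If $G_0$ is the Green operator of $-\Delta$, then $G=G_0+\lambda_1G_0G-\lambda_1^{-1}\phi\otimes\phi$. Iterating this identity gives the standard kernel bound $|G|\le CG_0$. Hence

$$|G(x,y)|\le C\frac{\delta(x)\delta(y)}{|x-y|^N},\qquad\text{and}\qquad |G(x,y)|\le C|x-y|^{2-N}\ \text{ if }N\ge3. \tag{1.4}$$

The kernel is smooth on $\bar\Omega\times\bar\Omega$ off the diagonal. As in the plasma problem ([2]), for $t\in\mathbb R$ and $\rho\ge0$ we set

$$J(t,\rho)=\frac1q\int\rho^q+\int(t\phi-\psi)\rho-\frac12\int\rho G\rho-st,\qquad u=G\rho+\psi-t\phi .$$

Along a differentiable path,

$$\dot J=\int(\rho^{1/p}-u)\dot\rho+\dot t\Big(\int\rho\phi-s\Big). \tag{1.5}$$

Since $G\phi=\phi$, the function $u$ solves (1.1), with $\int u\phi=-t$, whenever

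$$\rho=(u^+)^p,\qquad\int\rho\phi=s. \tag{1.6}$$

**Proof of Corollary 1.1.** Testing (1.1) with $\phi$ gives $s=\int(u^+)^p\phi\ge0$. If $s=0$, then $\psi-t\phi$ is a solution for large $t$. If $s>0$ and $p>\frac{N+1}{N-1}$, Theorem 1.1 applies.

The remaining case is that of [8], and we include a short proof. Consider the set $\{\rho\in L^q:\rho\ge0,\ \int\rho\phi=s\}$. By (1.3) with $l=p+1$, its elements satisfy $\|\rho\|_{H^{-1}}\le C\mu+C\mu^{1-m/(p+1)}\|\rho\|_q$ for all $\mu>0$. Hence $\int\rho G\rho\le C\|\rho\|_q^{2(p+1)/m}$, and this exponent is less than $q$ when $p<\frac{N+1}{N-1}$. Thus $J(0,\cdot)$ is coercive on the set. It is also weakly lower semicontinuous, so it has a minimizer. The minimizer satisfies (1.6), with $t$ a Lagrange multiplier, and $u\in W^{2,r}$ by the subcritical bootstrap. □

## 2. Solutions with interior peaks.

In this section $N\ge3$ and $\frac N{N-2}<p<2^*-1$. Then $\theta=p+1-N(p-1)/2$ lies in $(0,1)$.

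### 2.1. The profile—Reduction.

Let $\Gamma$ be the fundamental solution of $-\Delta$. Take the positive radial solution of $-\Delta W=W^p$ in a ball, with zero boundary values, and continue it harmonically in a $C^1$ manner. After scaling we obtain, for each $\kappa>0$, a radially decreasing function $W_\kappa(y)=\kappa W_1(\kappa^{(p-1)/2}y)$ such that

$$W_\kappa=\Gamma*\sigma_\kappa-\kappa,\qquad\sigma_\kappa=(W_\kappa^+)^p .$$

By scaling,

$$\frac1q\int\sigma_\kappa^q+\kappa\int\sigma_\kappa-\frac12\int\sigma_\kappa\,\Gamma*\sigma_\kappa=A\kappa^\theta .$$

The derivative of the left side in $\kappa$ is $\int\sigma_\kappa$, so $A>0$.

Every solution of $-\Delta\zeta=p(W_\kappa^+)^{p-1}\zeta$ which tends to $0$ at infinity is a combination of the $\partial_lW_\kappa$ (cf. [11]). Indeed, the regular radial solution $\partial_\kappa W_\kappa$ tends to $-1$. In the first spherical mode the regular solution is $W_\kappa'$. It has no positive zero, so Sturm comparison excludes the higher modes.

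We fix the following data.

• $\bar\phi=\max\phi$, and $\tau_0>0$ is the maximum point of $g(\tau)=A(\tau\bar\phi)^\theta-s\tau$.

• $B=B_L(0)$, where $L$ is so large that $W_\kappa\le-\kappa/2$ for $|y|\ge L/2$ and $\kappa\in[\tau_0\bar\phi/4,2\tau_0\bar\phi]$. One further lower bound on $L$ is imposed in Section 2.2.

• For a large integer $k$, put $T=k^{1/(1-\theta)}$ and $\varepsilon=T^{-(p-1)/2}$. Then $k\varepsilon^{N-2}=1/T$. The symbol $o(1)$ refers to $k\to\infty$ and is uniform in the other variables.

For a configuration $x=(x_i)$ of at most $k$ points, put

$$U_i=\sum_{j\ne i}\Big(\frac{\varepsilon}{|x_i-x_j|}\Big)^{N-2},\qquad U^*=\max_iU_i .$$

Given a small $\eta>0$, call $(\tau,x)$ *admissible* if $\tau_0/2\le\tau\le2\tau_0$, $\phi(x_i)\ge\bar\phi/2$ for all $i$, and $U^*\le2\eta$. The balls $x_i+\varepsilon B$ are then disjoint.

Let $G_{ij}$ be the operator on $C(\bar B)$ with kernel $\varepsilon^{N-2}G(x_i+\varepsilon y,x_j+\varepsilon\tilde y)$. We seek $w_i\in C(\bar B)$ and $\xi_i\in\mathbb R^N$ such that, with $\sigma_i=(w_i^+)^p$,

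$$w_i=\sum_jG_{ij}\sigma_j+(T^{-1}\psi-\tau\phi)(x_i+\varepsilon y)+\xi_i\cdot y,\qquad\int_By\,\sigma_i=0. \tag{2.1}$$

Define $\rho(x_i+\varepsilon y)=T^p\sigma_i(y)$, and $\rho=0$ outside the balls. Put $t=T\tau$ and $\Phi(\tau,x)=T^{-\theta}J(t,\rho)+ks\tau$, that is,

$$\Phi=\sum_i\int_B\Big[\frac{\sigma_i^q}q+(\tau\phi-T^{-1}\psi)(x_i+\varepsilon y)\,\sigma_i\Big]-\frac12\sum_{i,j}\int_B\sigma_iG_{ij}\sigma_j .$$

**Lemma 2.1.** *For $\eta$ small, $k$ large and $(\tau,x)$ admissible,* (2.1) *has a solution which is $C^1$ in $(\tau,x)$ and satisfies $\|w_i-W_{\tau\phi(x_i)}\|_\infty\le CU_i+o(1)$. Moreover,*

$$cU_i-o(1)\le A(\tau\phi(x_i))^\theta-\big[\Phi(\tau,x)-\Phi(\tau,x\setminus x_i)\big]\le CU_i+o(1). \tag{2.2}$$

**Proof.** On $C(\bar B)\times\mathbb R^N$ consider the $C^1$ map

$$(w,\xi)\mapsto\Big(w-\Gamma*(1_B(w^+)^p)+\kappa-\xi\cdot y,\ \int_By\,(w^+)^p\Big).$$

Its derivative at $(W_\kappa,0)$ is Fredholm of index zero. Let $(\zeta,\xi)$ be in the kernel. Testing the first component with $\partial_l\sigma_\kappa$ gives $\xi=0$. Hence $\zeta=c\cdot\nabla W_\kappa$, and the second component gives $c=0$. So the map has a local $C^1$ inverse, with bounds uniform in our range of $\kappa$.

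In the interior of $\Omega$, the kernel $G$ differs by a smooth function from a radial fundamental solution of $-\Delta-\lambda_1$. Therefore $G_{ii}$ is $C^1$ in $x_i$ and converges in norm to convolution with $\Gamma$. Also, on compact subsets of $\Omega$,

$$c|x-y|^{2-N}-C\le G(x,y)\le C|x-y|^{2-N}. \tag{2.3}$$

System (2.1) says that the above map, with $\kappa=\tau\phi(x_i)$, sends $(w_i,\xi_i)$ to a point $(h_i(w),0)$. On bounded sets for the norm $\max_j\|w_j\|_\infty$, both the size and the Lipschitz constant of $h_i$ are at most $CU_i+o(1)$. The contraction principle gives a locally unique solution with the stated bound and regularity.

To prove (2.2), multiply $G_{ij}$ and $G_{ji}$, for all $j\ne i$, by $\lambda\in[0,1]$. The same construction applies for each $\lambda$. At $\lambda=0$ the system decouples, and the energy is $\Phi(\tau,x\setminus x_i)+A(\tau\phi(x_i))^\theta+o(1)$. The derivative of the energy in $\lambda$ is

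$$\sum_j\int\xi_j\cdot y\,\dot\sigma_j-\sum_{j\ne i}\int\sigma_iG_{ij}\sigma_j .$$

The first sum vanishes by (2.1). By (2.3), the second sum lies between $cU_i-C/T$ and $CU_i$. □

### 2.2. Proof of Theorem 1.1 for $p>N/(N-2)$.

Let $(\tau,x)$ maximize

$$\Phi(\tau,x)-ks\tau-k\eta^{-1}(U^*-\eta)^+$$

over the compact set of admissible pairs with exactly $k$ points.

Let $B'$ be the ball of radius $\ell=1/\log T$ about a maximum point of $\phi$. It contains $k$ points with mutual distances at least $c\ell k^{-1/N}$, and for these $U^*\le C\ell^{2-N}/T=o(1)$. Adding them one at a time in (2.2), we see that the maximum is at least $k(g(\tau_0)-o(1))$. On the other hand, (2.2) gives $\Phi-ks\tau\le k(g(\tau)+o(1))$ everywhere. Hence the maximizer satisfies $\tau=\tau_0+o(1)$ and $U^*\le\eta+o(1)$.

By averaging over $B'$, there is $x'\in B'$ with

$$\sum_j\Big(\frac\varepsilon{|x'-x_j|}\Big)^{N-2}\le C\ell^{2-N}/T .$$

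Replace any one point $x_i$ by $x'$. The new pair is admissible, and the penalty grows by at most $Ck\ell^{2-N}/T=C\ell^{2-N}T^{-\theta}=o(1)$. Maximality and (2.2) give

$$A\tau^\theta\big(\bar\phi^\theta-\phi(x_i)^\theta\big)+cU_i\le o(1)\qquad\text{for every }i .$$

So the maximizer is an interior point near which the penalty vanishes. It is therefore a critical point of $J(T\tau,\rho)$ as a function of $(\tau,x)$.

By (2.1), the $w_i$ are $C^1$, and $\rho^{1/p}-u=T\xi_i\cdot y$ where $\sigma_i>0$. Also $\sigma_i=0$ for $|y|\ge L/2$, and $\dot\rho=0$ wherever $\rho=0$. Differentiating the centering conditions, we can write (1.5) as

$$\dot J=\frac T\varepsilon\sum_i\xi_i\cdot\dot x_i\int_{x_i+\varepsilon B}\rho+\dot t\Big(\int\rho\phi-s\Big).$$

Thus all $\xi_i=0$, $\int\rho\phi=s$, and $\rho=(u^+)^p$ in the balls.

It remains to show that $u(X)\le0$ at points $X$ outside the balls. If $x_i$ is the center nearest to $X$, then $|X-x_j|\ge|x_i-x_j|/2$ for all $j$. So (1.4) gives $|G\rho(X)|\le C_1T(L^{2-N}+o(1))$, with $C_1$ independent of $L$. For $L$ large this implies $u(X)<0$ if $\phi(X)\ge\bar\phi/4$. If $\phi(X)<\bar\phi/4$, then $X$ is at a distance at least $c$ from the balls. Then (1.4) gives $|G\rho(X)|\le Cs\phi(X)$, and again $u(X)<0$.

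Hence (1.6) holds. Finally, $\int u\phi=-T\tau\to-\infty$ and $\max u\ge cT$. □

### 2.3. Proof of Theorem 1.2.

Take $\lambda_1=0$ and $\phi=|\Omega|^{-1/2}$, and define $G$ with Neumann conditions. The usual reflection estimates for the Neumann function give (2.3) on all of $\Omega\times\Omega$, and

$$c\,\delta(x)^{2-N}-C\le G(x,y)-\Gamma(x-y)\le C\delta(x)^{2-N}\qquad\text{for }|x-y|\le\delta(x)/2 .$$

Add the term $(\varepsilon/\delta(x_i))^{N-2}$ to $U_i$, which keeps the admissible set compact. Now $G_{ii}$ differs from convolution with $\Gamma$ by an operator of norm at most $CU_i+o(1)$. In the proof of (2.2), multiply this difference by $\lambda$ as well. By the displayed bounds, Lemma 2.1 holds as stated.

The argument of Section 2.2 then applies, with $B'$ centered at any fixed point of $\Omega$. The case $\phi(X)<\bar\phi/4$ does not occur. □

## 3. A minimization problem on the half-space.

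### 3.1. Ground states.

Let $\mathbb H=\{y=(y',z):y'\in\mathbb R^{N-1},\ z>0\}$. Let $K$ be its Dirichlet Green operator, with kernel

$$K(y,\tilde y)=c_Nz\tilde z\int_0^1\big(|y-\tilde y|^2+4\lambda z\tilde z\big)^{-N/2}d\lambda\le Cz|y-\tilde y|^{1-N}. \tag{3.1}$$

For $0\le\sigma\not\equiv0$ with $\int\sigma^q+\int z\sigma<\infty$, put

$$E(\sigma)=\frac1q\int\sigma^q+\int z\sigma-\frac12\int\sigma K\sigma .$$

The last integral is finite by (3.2) below. Since $1<q<2$, the function $a\mapsto E(a\sigma)$ has exactly one positive critical point $a(\sigma)$, and it is a nondegenerate maximum. Let

$$h(\sigma)=E(a(\sigma)\sigma),\qquad E_0=\inf h .$$

Denote by $\mathcal S$ the set of minimizers of $h$ which have $a(\sigma)=1$ and are radially nonincreasing in $y'$.

We identify functions on $\mathbb H$ with functions on $\mathbb R^{N-1}\times\mathbb R^3$ that are radial in the second factor, $z$ being the radius. For bounded $w$ with $w^+$ compactly supported, $z^{-1}K((zw^+)^p)$ is then the Newtonian potential of $z^{p-1}(w^+)^p$ in $\mathbb R^{N+2}$.

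**Lemma 3.1.** (a) *$E_0>0$ and $\mathcal S\ne\emptyset$. Every minimizer with $a(\sigma)=1$ is a horizontal translate of an element of $\mathcal S$.*

(b) *Each $\sigma\in\mathcal S$ satisfies $\sigma=((K\sigma-z)^+)^p$. There is $L_0$ such that $K\sigma\le z/2$ for all $|y|\ge L_0$ and $\sigma\in\mathcal S$. The set $\mathcal S$ is compact in $C^1$.*

(c) *For $\sigma\in\mathcal S$, zero is a regular value of $w=z^{-1}K\sigma-1$ on $\mathbb R^{N+2}$.*

**Proof.** (a) On $D_0^{1,2}(\mathbb H)$, with $\|v\|=\|\nabla v\|_2$, consider

$$I(v)=\tfrac12\|v\|^2-P(v),\qquad P(v)=\tfrac1{p+1}\int((v-z)^+)^{p+1}.$$

By (1.3), $P(v)\le C\|v\|^m$ with $m>2$. Hence $e=\inf_{0\le v\not\equiv0}\max_{a>0}I(av)$ is positive. Take a minimizing sequence $v_n$, symmetrized in $y'$ and normalized by $I'(v_n)v_n=0$. Then $2e\le\|v_n\|^2\le C$, and we may assume $v_n\rightharpoonup v$.

We claim that $P(av_n)\to P(av)$ for each $a>0$. By local compactness, it suffices to control three tails.

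- The contribution of large $z$ is uniformly small, by (1.3) with $l>p+1$.
- The contribution of small $z$ is uniformly small, by the Hardy-Sobolev inequality with $m=p+1$.
- In the remaining slab, $v_n$ is bounded in $H^1$. By monotonicity, its $L^2$ norms on unit cubes tend to zero uniformly as $|y'|\to\infty$. Interpolating and summing over cubes, we find that the $L^{p+1}$ tails are uniformly small.

If $v=0$, the claim gives $a^2e\le\limsup I(av_n)\le e$ for all $a$, which is absurd. So $v\ne0$, and

$$I(av)\le\liminf I(av_n)\le\limsup I(av_n)\le e\qquad\text{for all }a>0.$$

At the maximizing $a$ these are equalities. Hence $v_n\to v$ strongly and $v$ is a minimizer. The same argument shows that the symmetric normalized minimizers form a compact set. As minimizers on the Nehari manifold, they are critical points of $I$ of Morse index one.

Young's inequality gives

$$\int\sigma v\le\frac1q\int\sigma^q+\int z\sigma+P(v), \tag{3.2}$$

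with equality only for $\sigma=((v-z)^+)^p$. Thus $I(aK\sigma)\le E(a\sigma)$, and so $h\ge e$. A normalized minimizer $v$ yields $\sigma=((v-z)^+)^p$ with $K\sigma=v$, $a(\sigma)=1$ and $E(\sigma)=e$. Hence $E_0=e$.

Conversely, let $a(\sigma)=1$ and $E(\sigma)=E_0$. Then $I(aK\sigma)<e$ for $a\ne1$. So $K\sigma$ is a normalized minimizer, and equality holds in (3.2) for $v=K\sigma$. The kernel (3.1) is strictly decreasing in $|y'-\tilde y'|$. The strict Riesz rearrangement inequality ([15, Theorem 3.9]), applied to pairs of horizontal slices, shows that $\sigma$ is a translate of its symmetrization.

(b) The equation was just proved. The functions $(K\sigma-z)^+$, $\sigma\in\mathcal S$, are bounded in $H^1$ and are subsolutions of a subcritical equation. They are therefore uniformly bounded. So $\mathcal S$ is bounded in $L^1\cap L^\infty$, and it is compact in $L^q$ by the proof of (a). By (3.1), $z^{-1}K\sigma\to0$ at infinity, uniformly on $\mathcal S$. This gives $L_0$, and elliptic estimates give compactness in $C^1$.

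(c) Put $v=K\sigma$. We have $-\Delta w=z^{p-1}(w^+)^p$ in $\mathbb R^{N+2}$, so $w\in C^{2,\mu}$ for some $\mu\in(0,1)$. The function $-\partial_1w$ is superharmonic in $\{y_1>0\}$. By the maximum principle and Hopf's lemma, it is positive there, and $\partial_{11}w<0$ on $\{y_1=0\}$. Hence a point where $w$ and $\nabla w$ both vanish must have the form $(0,z_0)$.

Suppose $z_0>0$. At this point $\Delta w=0$, so $\partial_{zz}w>0$. Thus $w\le0$ on $\{z=z_0\}$, while $w$ takes positive values on both sides. Let $\zeta$ be the restriction of $(v-z)^+$ to either side. Then $I''(v)(\zeta,\zeta)=(1-p)\int\zeta^{p+1}<0$. The Morse index is therefore at least two, a contradiction.

To exclude $z_0=0$, test $-\Delta v=\sigma$ with $v_z$ and with $1$. This gives

$$\int\sigma v_z=\tfrac12\int_{z=0}v_z^2,\qquad\int\sigma=\int_{z=0}v_z .$$

The left sides are equal, since $\sigma(v_z-1)=\partial_z((v-z)^+)^{p+1}/(p+1)$. So $v_z\ge2$ somewhere on $\{z=0\}$, and $w(0)\ge1$. □

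**Remark 3.1.** For $N=2$ these solutions are steady vortex pairs, whose existence is classical ([17], [21]).

### 3.2. A gradient inequality.

Fix $L\ge2L_0$ and let $D=\{y\in\mathbb H:|y|<L\}$. For $w\in C(\bar D)$ put

$$\sigma_w=1_D(zw^+)^p,\qquad\mathcal M(w)=w+1-z^{-1}K\sigma_w .$$

The next lemma takes the place of nondegeneracy. Its proof follows the reduction of Simon ([18]). Since $(w^+)^p$ is not analytic, we first have to fix the free boundary by a change of variables.

**Lemma 3.2.** *There are $\alpha,C>0$ such that*

$$|E(\sigma_w)-E_0|\le C\|\mathcal M(w)\|_\infty^{1+\alpha}$$

*for all $w$ in a $C(\bar D)$-neighborhood of $\{z^{-1}K\sigma-1:\sigma\in\mathcal S\}$.*

**Proof.** By compactness it suffices to work near one such function $w_0$. The maps $\mathcal M$ and $e(w)=E(\sigma_w)$ are $C^1$, and

$$e'(w)\zeta=p\int_Dz^{p+1}(w^+)^{p-1}\mathcal M(w)\zeta,\qquad\text{so}\qquad\|e'(w)\|\le C\|\mathcal M(w)\|_\infty. \tag{3.3}$$

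The operator $\mathcal M'(w_0)$ is the identity minus a compact operator. Let $n$ be the dimension of its kernel. By density, its range has an $n$-dimensional complement $\mathcal P$ consisting of polynomials in $(y',z^2)$. Near $w_0$, the set $\mathcal N=\mathcal M^{-1}(\mathcal P)$ is an $n$-dimensional $C^1$ manifold. Each $w$ near $w_0$ lies within $C\|\mathcal M(w)\|_\infty$ of some $\tilde w\in\mathcal N$. By (3.3),

$$\|\mathcal M(\tilde w)\|_\infty\le C\|\mathcal M(w)\|_\infty,\qquad|e(w)-e(\tilde w)|\le C\|\mathcal M(w)\|_\infty^2 .$$

It is therefore enough to prove the inequality on $\mathcal N$. Łojasiewicz's theorem ([16]) states that a real analytic function $F$ near $0\in\mathbb R^n$ satisfies $|F-F(0)|\le C|\nabla F|^{1+\alpha}$ near $0$, for some $\alpha>0$. In view of (3.3), we need only find a $C^1$ chart of $\mathcal N$ in which $e$ is analytic.

Regard $D$ as a ball $B\subset\mathbb R^{N+2}$; all functions below are radial in the last three variables. Choose a radial $0\le\chi\in C_c^\infty(B)$ equal to $1$ near $\{w_0\ge0\}$. For small $\zeta\in C^{1,\mu}(\bar B)$, set

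$$\Psi_\zeta=\mathrm{id}-\zeta\chi\nabla w_0,\qquad w_\zeta=(w_0+\zeta w_0^2)\circ\Psi_\zeta^{-1}.$$

The map $\zeta\mapsto w_\zeta$ is $C^1$ into $C(\bar B)$. Its derivative at $0$ is multiplication by $Q=w_0^2+\chi|\nabla w_0|^2\in C^{1,\mu}$, and $Q>0$ by Lemma 3.1(c). Since $\partial_zw_0/z$ is bounded, the function

$$\big(z^{p-1}(w_\zeta^+)^p\big)\circ\Psi_\zeta=z^{p-1}(w_0^+)^p\,\big(1-\zeta\chi\,\partial_zw_0/z\big)^{p-1}(1+\zeta w_0)^p \tag{3.4}$$

depends analytically on $\zeta$, with values in $L^\infty$.

Let $V_\zeta=(z^{-1}K\sigma_{w_\zeta})\circ\Psi_\zeta$. It is the decaying solution of $-\operatorname{div}(A_\zeta\nabla V_\zeta)=F_\zeta$, where $F_\zeta$ is (3.4) times $\det D\Psi_\zeta$. The matrix $A_\zeta-\mathrm{Id}$ is supported in $\operatorname{supp}\chi$, small in $C^\mu$, and analytic in $\zeta$. Schauder estimates and a Neumann series show that $V_\zeta\in C^{1,\mu}(\bar B)$ is analytic in $\zeta$. A change of variables in

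$$e(w)=\frac1{4\pi}\int_Bz^{p-1}(w^+)^p\Big(\frac wq+1-\frac{K\sigma_w}{2z}\Big)$$

now shows that $e(w_\zeta)$ is analytic. So is the map

$$C^{1,\mu}\times\mathcal P\to C^{1,\mu},\qquad(\zeta,P)\mapsto(\mathcal M(w_\zeta)-P)\circ\Psi_\zeta .$$

Its derivative at the origin is $(\zeta,P)\mapsto\mathcal M'(w_0)(Q\zeta)-P$. Since $\mathrm{Id}-\mathcal M'(w_0)$ maps $C^0$ into $C^{1,\mu}$, this derivative is onto and has an $n$-dimensional kernel, on which $P=0$. The zero set is thus an $n$-dimensional analytic manifold. The map $\zeta\mapsto w_\zeta$ immerses it in $\mathcal N$, which has the same dimension. This is the required chart. □

### 3.3. A variational inequality on a cone.

Let $\mathcal C$ be the convex cone of functions $\sigma\ge0$ on $\bar{\mathbb H}$ which vanish for $|y|\ge L$ and satisfy

$$\int zy'\sigma=0,\qquad\operatorname{Lip}\sigma\le M\int z\sigma .$$

Here $M$ is so large that the last inequality is strict on $\mathcal S$. We give $\mathcal C$ the supremum norm. The section $\{\int z\sigma=1\}$ of $\mathcal C$ is compact.

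**Lemma 3.3.** *There is $\eta_0>0$ with the following property. Let $\sigma\in\mathcal C$ with $\operatorname{dist}(\sigma,\mathcal S)\le\eta_0$. Let $V,m\in C^1(\bar D)$, with $V=0$ on $\{z=0\}$ and*

$$\eta:=\|V-(K\sigma-z)\|_{C^1}+\|m-1\|_{C^1}\le\eta_0 .$$

*Suppose that*

$$\int_D\big((\sigma/m)^{1/p}-V\big)(\tilde\sigma-\sigma)\ge0,\qquad\forall\tilde\sigma\in\mathcal C. \tag{3.5}$$

*Then $\sigma=m((V+z\,\xi\cdot y')^+)^p$ on $D$ for some $\xi\in\mathbb R^{N-1}$, $\sigma=0$ for $|y|\ge L/2$, and $|E(\sigma)-E_0|\le C\eta^{1+\alpha}$.*

**Proof.** Let $\sigma_0\in\mathcal S$ be nearest to $\sigma$. Then $V$ is $C^1$-close to $V_0=K\sigma_0-z$, so $V/z$ is uniformly close to $V_0/z$. Put $\hat\sigma=m((V+z\,\xi\cdot y')^+)^p$.

When $(V,m)=(V_0,1)$, the map $\xi\mapsto\int_Dzy'\hat\sigma$ vanishes at $0$ and has a positive definite derivative there. So for our $(V,m)$ it vanishes at some small $\xi$. For this $\xi$, the function $\hat\sigma$ is $C^1$-close to $\sigma_0$ and vanishes for $|y|\ge L/2$. Hence $\hat\sigma\in\mathcal C$.

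The definition of $\hat\sigma$ and the centering conditions give $\int((\hat\sigma/m)^{1/p}-V)(\sigma-\hat\sigma)\ge0$. Adding (3.5) with $\tilde\sigma=\hat\sigma$, we obtain $\int m^{-1/p}(\sigma^{1/p}-\hat\sigma^{1/p})(\sigma-\hat\sigma)\le0$. Thus $\sigma=\hat\sigma$.

It follows that $\sigma=\sigma_w$ with $w=m^{1/p}(V/z+\xi\cdot y')$, and $\mathcal M(w)=\xi\cdot y'+O(\eta)$. Since $E$ is invariant under horizontal translations,

$$0=\int z\,\mathcal M(w)\,\partial_l\sigma=-\xi_l\int z\sigma+O(\eta),\qquad l<N .$$

So $\|\mathcal M(w)\|_\infty\le C\eta$, and Lemma 3.2 applies. □

We also take $\eta_0$ so small that $\int z\sigma\le2\max_{\sigma_0\in\mathcal S}\int z\sigma_0$ for all $\sigma\in\mathcal C$ within $\eta_0$ of $\mathcal S$.

## 4. Solutions with boundary peaks.

We now assume $p>\frac{N+1}{N-1}$ and $(N-2)p\le N$. This covers the cases of Theorem 1.1 not treated in Section 2.

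### 4.1. Two auxiliary results.

For $x\in\Sigma$ and an orthonormal frame of $T_x\Sigma$, let $\Xi_x(y',z)$ be the point at distance $z$ along the inner normal at $\exp_x(y')$. For small $d>0$, let $K_{x,d}$ be the operator on $D$ with kernel $d^{N-2}G(\Xi_x(dy),\Xi_x(d\tilde y))$. Put $\omega=|\nabla\phi|$ on $\Sigma$, a smooth positive function.

**Lemma 4.1.** (a) *$\|K_{x,d}\sigma-K\sigma\|_{C^1(\bar D)}\le Cd|\log d|\,\|\sigma\|_\infty$.*

(b) *Let $x$ move along a unit speed geodesic with a parallel frame, and let $d$ be a constant multiple of $\omega(x)^{-(p-1)/(p+1)}$. Then the derivative of $\int\sigma K_{x,d}\sigma$ is $O(d^{1/3})\|\sigma\|_\infty^2$.*

(c) *Let $X,\tilde X$ lie in a fixed thin collar of $\Sigma$, with $\delta(X),\delta(\tilde X)\le\ell:=|X-\tilde X|$. Then*

$$H(X,\tilde X):=\frac{G(X,\tilde X)}{\delta(X)\delta(\tilde X)}=c_N\int_0^1\big(\ell^2+4\lambda\delta(X)\delta(\tilde X)\big)^{-N/2}d\lambda+H_1,$$

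*where $|H_1|+\ell|\nabla H_1|\le C\ell^{1-N}(1+|\log\ell|)$.*

**Proof.** (a) Let $\|\sigma\|_\infty=1$, and let $\nu$ be the image of the measure $d^{N-2}\sigma$ under $y\mapsto\Xi_x(dy)$. Define $v(\Xi_x(dy))=\chi(dy)K\sigma(y)$, where $\chi$ is a fixed cutoff. We have $|K\sigma|+(1+|y|)|\nabla K\sigma|\le C(1+|y|)^{1-N}$. In the coordinates $\Xi_x$, the metric at $X$ differs from the Euclidean one by $O(|X-x|)$. Hence, for $\zeta\in H_0^1(\Omega)$,

$$|\langle\mathcal Lv-\nu,\zeta\rangle|\le C\int\Big(\frac d{d+|X-x|}\Big)^{N-1}(|\nabla\zeta|+|\zeta|)+C\|v\|_2\|\zeta\|_2\le Cd^{N/2}|\log d|\,\|\zeta\|_{H^1}.$$

By coercivity of $\mathcal L$ and rescaling, $K_{x,d}\sigma-K\sigma$ is $O(d|\log d|)$ in $H^1(2D)$. This difference vanishes on $\{z=0\}$. It solves an elliptic equation whose right side is $O(d)$ in $L^{2N}(2D)$. Local $W^{2,2N}$ estimates give (a).

(b) Let $\lambda$ be the arc length. Near $x(0)$, consider the maps

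$$X\mapsto\Xi_{x(\lambda)}\Big(\frac{d(\lambda)}{d(0)}\,\Xi_{x(0)}^{-1}X\Big).$$

They do not depend on the size of $d(0)$. For $\lambda$ in a fixed interval, they extend to a smooth family of diffeomorphisms of $\bar\Omega$. Pulling back $\mathcal L$ gives a smooth family of uniformly coercive operators $\mathcal L_\lambda:H_0^1\to H^{-1}$, and

$$\int\sigma K_{x,d}\sigma=d(\lambda)^{N-2}d(0)^{4-2N}\langle\nu,\mathcal L_\lambda^{-1}\nu\rangle,$$

with $\nu$ as in (a) at $\lambda=0$. Since $\|\nu\|_{H^{-1}}^2\le Cd^{N-2}$, this function of $\lambda$ has a bounded second derivative. By (a), its oscillation is $O(d|\log d|)$. Interpolation bounds its first derivative by $C(d|\log d|)^{1/2}$.

(c) For $\ell$ bounded below, the claim follows from the smoothness of $G$. For small $\ell$, apply (a) on a half-ball of radius $4$, with $d=\ell$ and with $x$ the boundary point nearest to $\tilde X$. The kernel of $K_{x,d}-K$ is then $O(d|\log d|)$ in $L^1$. Away from the diagonal it solves, in each variable, an elliptic equation with smooth right side of order $d$ and zero data on the flat boundary. Local estimates in each variable show that it is $O(d|\log d|)$ in $C^3$ there. Divide by $z\tilde z$, use (3.1), and scale back. Replacing the coordinate distance by $\ell$ produces an error which is also allowed in $H_1$. □

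Let $F$ be a continuous function on a metric space $\mathcal X$. Call a point *movable* if it has a neighborhood $O$ and a continuous map $\Lambda_O:O\times[0,1]\to\mathcal X$ such that $\Lambda_O(v,0)=v$ and $F(\Lambda_O(v,\lambda))<F(v)$ for $\lambda>0$. Otherwise call it *stationary*. The next lemma is a saddle point principle in the spirit of [10].

**Lemma 4.2.** *Let $\mathcal X$ be compact, and let $\mathcal B$ be a compact subset of a manifold without boundary. Let $\pi:\mathcal X\to\mathcal B$ be continuous, with a continuous right inverse $\iota$. Let $b_0\in\mathcal B$ and $c_0=\min_{\pi^{-1}(b_0)}F$. If $F<c_0$ on $\pi^{-1}(\partial\mathcal B)$, then there is a stationary point with $F\ge c_0$.*

**Proof.** Suppose not. Cover $\{F\ge c_0\}$ by finitely many sets $\{\chi_O>0\}$, where $\chi_O:\mathcal X\to[0,1]$ is continuous and supported in $O\setminus\pi^{-1}(\partial\mathcal B)$. Let $S$ be the composition of the maps $v\mapsto\Lambda_O(v,\chi_O(v))$, each extended by the identity.

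Each factor either fixes a point or strictly lowers $F$ there. So $F\circ S\le F$, and by compactness $F\circ S\le F-c$ on $\{F\ge c_0\}$ for some $c>0$. Some iterate $S^n$ therefore maps $\mathcal X$ into $\{F<c_0\}$. Extend $\pi S^n\iota$ by the identity outside $\mathcal B$. The resulting map is properly homotopic to the identity and omits $b_0$. This contradicts the invariance of the degree mod $2$. □

### 4.2. The space of configurations.

We redefine the parameters of Section 2. Put

$$\theta=2-N\frac{p-1}{p+1}\in(0,1),\qquad T=k^{1/(1-\theta)},\qquad\varepsilon=T^{-\frac{p-1}{p+1}},\qquad\beta=\min\Big\{\frac13,\frac2{(N-1)(p-1)}\Big\}.$$

Then

$$T^\theta=T^2\varepsilon^N,\qquad k\varepsilon^{N-1}=\frac1{T\varepsilon}=\varepsilon^{2/(p-1)},\qquad k\varepsilon\le1. \tag{4.1}$$

The last relation is the hypothesis $(N-2)p\le N$.

• Let $\bar\omega=\max\omega$, and let $\tau_0>0$ maximize $g(\tau)=E_0(\tau\bar\omega)^\theta-s\tau$.

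• The shapes of the peaks range over the compact set

$$\mathcal F=\{\sigma\in\mathcal C\setminus\{0\}:\ h(\sigma)\le E_1,\ |a(\sigma)-1|\le\tfrac12\}.$$

By compactness and Lemma 3.1(a), we may take $E_1>E_0$ so close to $E_0$ that every $\sigma\in\mathcal F$ with $a(\sigma)=1$ is within $\eta_0/2$ of $\mathcal S$. We also require

$$E_1(\tau\bar\omega)^\theta-s\tau<g(\tau_0)\qquad\text{for }\tau=\tau_0/2,\ 2\tau_0. \tag{4.2}$$

• A *peak* consists of a point $x_i\in\Sigma$, a frame at $x_i$, and a shape $\sigma_i\in\mathcal F$, modulo the simultaneous action of $O(N-1)$ on frame and shape. The peaks form a compact bundle over $\Sigma$. Near a given point we trivialize it by parallel transport of the frame along geodesics from that point.

• $\mathcal X$ is the compact space whose elements consist of a number $\tau\in[\tau_0/2,2\tau_0]$ and $k$ peaks with $r_{ij}:=|x_i-x_j|\ge R\varepsilon$ for $i\ne j$.

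The constants are chosen in the order $L,M,\eta_0,E_1,R,k$, with $L,R,k$ large. Constants $c,C$ are independent of $R$ and $k$; dependence on $R$ is shown by a subscript. Since $\dim\Sigma=N-1$,

$$U_i:=\sum_{j\ne i}(\varepsilon/r_{ij})^N\le CR^{-N}. \tag{4.3}$$

Given an element of $\mathcal X$, put

$$t=T\tau,\qquad\omega_i=\omega(x_i),\qquad\kappa_i=t\omega_i,\qquad d_i=\kappa_i^{-\frac{p-1}{p+1}},\qquad\Theta_i(y)=\Xi_{x_i}(d_iy).$$

The $d_i$ are comparable to $\varepsilon$, and the sets $\Theta_i(D)$ are disjoint. Let $m_i(y)$ be the Jacobian of $\Xi_{x_i}$ at $d_iy$. Define $\rho=\sum\rho_i$, where $\rho_i\circ\Theta_i=(\kappa_id_i)^p\sigma_i/m_i$ on $D$ and $\rho_i=0$ outside $\Theta_i(D)$. Since $\kappa_i^2d_i^N=\kappa_i^\theta$, a change of variables gives

$$\mathcal E:=T^{-\theta}J(t,\rho)=\sum_i(\tau\omega_i)^\theta\big(E(\sigma_i)+e_i\big)-\sum_{i<j}I_{ij}-ks\tau, \tag{4.4}$$

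where

$$e_i=\frac1q\int(m_i^{1-q}-1)\sigma_i^q+\int\Big(\frac{(t\phi-\psi)\circ\Theta_i}{\kappa_id_i}-z\Big)\sigma_i-\frac12\int\sigma_i(K_{x_i,d_i}-K)\sigma_i,$$

$$I_{ij}=\varepsilon^N(\tau^2\omega_i\omega_j)^{\theta-1}\iint H(\Theta_iy,\Theta_j\tilde y)\,z\sigma_i(y)\,\tilde z\sigma_j(\tilde y).$$

In a local trivialization these expressions are $C^1$ in $(\tau,x,\sigma)$; for the last term of $e_i$ this follows from the pullback used in Lemma 4.1(b).

The terms of $e_i$ containing $m_i$ and $\phi$ are $O(\varepsilon)$, together with their derivatives in $x_i$. The term containing $\psi\in C^1$ and its derivative are $O(1/(T\varepsilon))$. With Lemma 4.1 and (4.1), we obtain

$$|e_i|+|\nabla_{x_i}e_i|\le C\varepsilon^\beta,\qquad c(\varepsilon/r_{ij})^N-C\varepsilon^N\le I_{ij}\le C(\varepsilon/r_{ij})^N. \tag{4.5}$$

Note that $k^2\varepsilon^N\le k\varepsilon$.

Let $V_i=(\kappa_id_i)^{-1}u\circ\Theta_i$. Then

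$$\partial_{\sigma_i}\mathcal E[\zeta]=(\tau\omega_i)^\theta\int\big((\sigma_i/m_i)^{1/p}-V_i\big)\zeta. \tag{4.6}$$

Using Lemma 4.1(a) for $G\rho_i$ and Lemma 4.1(c) for $G\rho_j$, $j\ne i$, we get

$$\eta_i:=\|V_i-(K\sigma_i-z)\|_{C^1(\bar D)}+\|m_i-1\|_{C^1(\bar D)}\le C(\varepsilon^\beta+U_i). \tag{4.7}$$

In particular $\partial_{\sigma_i}\mathcal E=(\tau\omega_i)^\theta E'(\sigma_i)+O(\eta_i)$. By (4.3), all $\eta_i$ are as small as we wish when $R$ and $k$ are large.

### 4.3. Proof of Theorem 1.1 for $(N-2)p\le N$.

We find a stationary point of a penalized functional and then show that no penalty or constraint is active there.

*Step 1. A stationary point.* Let $F=\mathcal E-\Lambda\Pi$, where $\Lambda>0$ and

$$\Pi=\sum_i\Big(\big(|a(\sigma_i)-1|-\tfrac14\big)^+\Big)^2+\sum_{i<j}\big((2R\varepsilon-r_{ij})^+\big)^2 .$$

Define $\pi=(\tau,(x_i),(a(\sigma_i)))$. Its image $\mathcal B\subset\mathbb R\times\Sigma^k\times\mathbb R^k$ is given by

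$$\tau_0/2\le\tau\le2\tau_0,\qquad r_{ij}\ge R\varepsilon,\qquad|a_i-1|\le\tfrac12. \tag{4.8}$$

Fix $\sigma_0\in\mathcal S$. Since $\sigma_0$ is $O(N-1)$-invariant, the choice $\sigma_i=\sigma_0/a_i$ defines a continuous right inverse of $\pi$.

By (4.1), there are $k$ points $x_i^0\in\Sigma$ within $\varepsilon^{\beta/2}$ of a maximum point of $\omega$, with mutual distances at least $c\varepsilon^{1-\beta/2}$. For them, $\bar\omega-\omega_i+U_i\le C\varepsilon^\beta$. Let $b_0=(\tau_0,x^0,1,\dots,1)$. On $\pi^{-1}(b_0)$ we have $\Pi=0$ and $E(\sigma_i)=h(\sigma_i)\ge E_0$. So $c_0=\min_{\pi^{-1}(b_0)}F$ is independent of $\Lambda$, and

$$c_0\ge k\big(g(\tau_0)-C\varepsilon^\beta\big). \tag{4.9}$$

If $\tau=\tau_0/2$ or $2\tau_0$, then $F\le\mathcal E<c_0$ by (4.2), (4.4) and (4.5). If any other inequality in (4.8) is an equality, then $F<c_0$ once $\Lambda$ is large, depending on $k$. Lemma 4.2 provides a stationary point with $F\ge c_0$, at which all the inequalities (4.8) are strict.

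We work at this point from now on. The derivatives of $F$ with respect to $\tau$, to each $x_i$, and to the scaling of each $\sigma_i$ vanish there. Otherwise the corresponding motion would make the point movable.

*Step 2. The shapes.* The number $E'(\sigma_i)\sigma_i$ has the sign of $a(\sigma_i)-1$. The derivative of $-\Lambda\Pi$ under $\sigma_i\mapsto(1+\lambda)\sigma_i$ has the same sign or is zero. Hence $|E'(\sigma_i)\sigma_i|\le C\eta_i$. By compactness of $\mathcal F$, $a(\sigma_i)$ is as close to $1$ as we wish. In particular, the first sum in $\Pi$ vanishes near our point, and $\operatorname{dist}(\sigma_i,\mathcal S)\le\eta_0$.

We claim that $h(\sigma_i)<E_1$. Consider the compact set $\mathcal F_1=\{\sigma\in\mathcal F:a(\sigma)=1,\ h(\sigma)=E_1\}$, on which $h'=E'$. By Lemma 3.3 with $\eta=0$, each $\sigma\in\mathcal F_1$ admits $\tilde\sigma\in\mathcal C$ with $E'(\sigma)(\tilde\sigma-\sigma)<0$. By compactness, for every $\sigma$ near $\mathcal F_1$, one of finitely many fixed $\tilde\sigma$ satisfies

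$$E'(\sigma)(\tilde\sigma-\sigma)\le-c,\qquad h'(\sigma)(\tilde\sigma-\sigma)\le-c .$$

Suppose $h(\sigma_i)=E_1$. Then $\sigma_i$ is near $\mathcal F_1$. The deformation $\sigma\mapsto\sigma+\lambda(\tilde\sigma-\sigma)$ of the $i$th shape stays in $\mathcal F$ and lowers $F$, for small $\lambda>0$ and throughout a neighborhood of our point. This contradicts stationarity and proves the claim.

The same deformation is now admissible for every $\tilde\sigma\in\mathcal C$. By (4.6), $\sigma_i$ satisfies (3.5). Lemma 3.3, together with (4.3) and (4.7), gives

$$\sigma_i=m_i\big((V_i+z\,\xi_i\cdot y')^+\big)^p,\qquad\sigma_i=0\ \text{ for }|y|\ge L/2, \tag{4.10}$$

$$E(\sigma_i)\le E_0+C\varepsilon^\beta+CR^{-N\alpha}U_i .$$

*Step 3. Estimates on average.* Insert the last bound and (4.5) in (4.4). We find

$$c_0\le\mathcal E\le kg(\tau)-c\sum_i(\bar\omega-\omega_i)-(c-CR^{-N\alpha})\sum_iU_i+Ck\varepsilon^\beta .$$

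For $R$ large, (4.9) yields $\sum_i(\bar\omega-\omega_i+U_i)\le Ck\varepsilon^\beta$. On the closed manifold $\Sigma$ we have $|\nabla\omega|^2\le C(\bar\omega-\omega)$. By the Cauchy-Schwarz inequality and $k\varepsilon\le1$,

$$\sum_iU_i\le C\varepsilon^{\beta-1},\qquad\sum_i|\nabla\omega(x_i)|\le C\varepsilon^{\beta/2-1}. \tag{4.11}$$

*Step 4. The peaks are separated.* Suppose that the smallest distance, say $r_{12}$, is less than $2R\varepsilon$. We show that moving all the peaks away from $x_1$ increases $F$ to first order. Let $\gamma=\beta/4$ and

$$Z(X)=|X-x_1|^{\gamma-1}(X-x_1),\qquad Z(x_1)=0,\qquad Z_i=Z(x_i).$$

The matrix $DZ$ is symmetric, with eigenvalues $|X-x_1|^{\gamma-1}$ and $\gamma|X-x_1|^{\gamma-1}$. Integrating along segments gives

$$(Z_i-Z_j)\cdot(x_i-x_j)\ge\gamma\,r_{ij}|Z_i-Z_j|. \tag{4.12}$$

Let $\dot x_i$ be the projection of $Z_i$ on $T_{x_i}\Sigma$, and keep $\tau$ and the shapes fixed. For $X\in\Sigma$, the normal component of $X-x_1$ is $O(|X-x_1|^2)$, with tangential gradient $O(|X-x_1|)$. So the normal component of $Z$ is Lipschitz on $\Sigma$, uniformly in $x_1$, and

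$$\dot x_i-\dot x_j=Z_i-Z_j+O(r_{ij}).$$

Let $X=\Theta_iy$ and $\tilde X=\Theta_j\tilde y$, with $y,\tilde y\in D$. Then $X=x_i+O(\varepsilon)$ and $\dot X=\dot x_i+O(\varepsilon)$, and likewise for $\tilde X$. The derivative of $\delta(X)\delta(\tilde X)$ is $O(\varepsilon^2)$. By (4.12), for $R$ large,

$$\tfrac12\big(|X-\tilde X|^2\big)^{\displaystyle\cdot}\ge(\gamma r_{ij}-C\varepsilon)|Z_i-Z_j|-Cr_{ij}^2\ge\tfrac\gamma2r_{ij}|Z_i-Z_j|-Cr_{ij}^2 .$$

Lemma 4.1(c) now gives

$$-\dot I_{ij}\ge c\,\varepsilon^Nr_{ij}^{-N-1}|Z_i-Z_j|-C|\log\varepsilon|\,(\varepsilon/r_{ij})^N .$$

Sum over all pairs, keeping the positive term only for the pair $(1,2)$, where $|Z_1-Z_2|=r_{12}^\gamma\ge\varepsilon^\gamma$. By (4.4), (4.5) and (4.11),

$$\dot{\mathcal E}\ge c_R\,\varepsilon^{\gamma-1}-C|\log\varepsilon|\,\varepsilon^{\beta-1}-C\varepsilon^{\beta/2-1}>0$$

for $k$ large.

For the penalty, (4.12) gives $\dot r_{ij}\ge\gamma|Z_i-Z_j|-Cr_{ij}$. At most $(2R)^N\sum U_i$ pairs have $r_{ij}<2R\varepsilon$, and $r_{12}$ is the smallest distance. Therefore, by (4.11),

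$$-\tfrac12\dot\Pi=\sum_{i<j}(2R\varepsilon-r_{ij})^+\dot r_{ij}\ge(2R\varepsilon-r_{12})\big(\gamma\varepsilon^\gamma-C_R\varepsilon^\beta\big)\ge0 .$$

Thus $\dot F>0$, whatever the value of $\Lambda$. This contradicts Step 1.

Hence all $r_{ij}\ge2R\varepsilon$, and the derivative of $\Pi$ vanishes at our point. It follows that $J$ is stationary with respect to $\tau$ and to each $x_i$.

*Step 5. The multipliers vanish.* By (4.10), $\sigma_i$ is $C^1$ and vanishes near $|y|=L$. So $\rho_i$ depends differentiably on $(\tau,x_i)$ in $C(\bar\Omega)$, and $\dot\rho_i=0$ wherever $\rho_i=0$. Where $\rho_i>0$, we have $\rho^{1/p}-u=\kappa_id_iP_i$, with $P_i=(z\,\xi_i\cdot y')\circ\Theta_i^{-1}$.

Suppose $\xi_i\ne0$. Move $x_i$ alone, with unit speed, in the direction whose frame components are $\xi_i/|\xi_i|$. In the original coordinates $\Theta_i^{-1}$, the moving point $\Theta_iy$ has velocity $d_i^{-1}(\xi_i/|\xi_i|,0)+O(1)$. Keeping $P_i$ fixed, we deduce from (1.5) that

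$$0=\dot J=\kappa_id_i\int P_i\,\dot\rho_i=\kappa_i^\theta|\xi_i|\Big(d_i^{-1}\int z\sigma_i+O(1)\Big).$$

This is impossible for $k$ large. So all $\xi_i=0$, and $\rho=(u^+)^p$ in every $\Theta_i(D)$. Varying $\tau$ in (1.5) now gives $\int\rho\phi=s$.

*Step 6. The sign of $u$ away from the peaks.* Let $X\in\Omega$ lie in none of the sets $\Theta_j(D)$. For $k$ large, $|X-x_j|\ge\frac34Ld_j$. By (4.10), the distance from $X$ to $\operatorname{supp}\rho_j$ is then at least $|X-x_j|/6$. Also $\int\delta\rho_j=\kappa_jd_j^N\int z\sigma_j$. So (1.4) gives

$$|G\rho(X)|\le C_1t\,\delta(X)\sum_j\Big(\frac{d_j}{|X-x_j|}\Big)^N .$$

By the last condition imposed on $\eta_0$, the constant $C_1$ depends only on $\Omega$ and $p$.

The center $x_i$ nearest to $X$ contributes at most $(4/(3L))^N$ to the sum. For the others, $|X-x_j|\ge r_{ij}/2$, so by (4.3) they contribute at most $CR^{-N}$. Choosing first $L$ and later $R$ large, we obtain $|G\rho(X)|\le t\phi(X)/2$. Since $|\psi|\le C\phi$, it follows that $u(X)<0$ for $k$ large.

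Thus (1.6) holds for every large $k$, and $u_k=u$ solves (1.1). We have $\int u_k\phi=-T\tau\to-\infty$ and $\max u_k\ge cT\varepsilon\to\infty$. Together with Section 2.2, this proves Theorem 1.1. □
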